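# The Sample Complexity of CVaR Fairness Testing: Optimal Sampling and the Rényi Entropy of Order 4/5

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that serves many intersectional groups can be audited through the conditional value-at-risk (CVaR) of its per-group performance gaps. Monteiro Paes, Suresh, Beutel, Calmon and Beirami bounded the cost of this audit by the Rényi entropy of order $2/3$ of the group weights, with an $\epsilon^{-4}$ dependence on the threshold $\epsilon$. Their converse covers only uniform weights. We characterize the sample complexity for general weights, CVaR level $\alpha$ and error probability $\delta$, under every i.i.d. sampling distribution over the groups. We also give an explicit optimal sampling distribution. The bounds match up to universal constants in the sample size and in $\epsilon$. For fixed $\alpha$, the optimal cost is governed by a truncated Rényi entropy of order $4/5$, and sampling proportionally to the $2/3$ power of the weights can lose a factor polynomial in the number of groups. Finally, we determine the cost of non-i.i.d. data collection. It is $\Theta(\log(1/\delta)/((1-\alpha)\epsilon^2))$ for adaptive audits. At constant $\delta$, non-adaptive audits pay a further factor $\Theta(\log(e/(1-\alpha)))$.

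## I. Introduction

When protected groups are defined by combinations of sensitive attributes, their number grows exponentially with the number of attributes. An auditor then cannot afford to measure the performance of a model on each group. Monteiro Paes *et al.* [1] proposed to test a weaker quantity, based on the CVaR fairness of [2]: the average performance gap over the worst $1-\alpha$ fraction of the population. The task is to decide whether this quantity is zero or at least $\epsilon$.

Let $\mathbf w$ be the vector of group weights, and let $H_\rho(\mathbf w)=\frac1{1-\rho}\log_2\sum_g w_g^\rho$ be its Rényi entropy of order $\rho$. The main result of [1] (Theorem 1 and Corollary 1 there) shows that, if groups are sampled i.i.d. with probabilities proportional to $w_g^{2/3}$, then

$$
n=O\left(\frac{2^{\frac12H_{2/3}(\mathbf w)}}{(1-\alpha)\epsilon^2}+\frac{2^{\frac13H_{2/3}(\mathbf w)}}{(1-\alpha)^2\epsilon^4}\right)\tag{1}
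$$

samples suffice for constant error probability. For $k$ groups of equal weight, they prove the converse $\Omega(\alpha^2\sqrt k/(\sqrt{1-\alpha}\,\epsilon^2))$. They also give a non-i.i.d. scheme using $O((1-\alpha)^{-2}\epsilon^{-4})$ samples when $\max_g w_g$ is at most a small multiple of $\epsilon^4$. These bounds leave gaps in $\alpha$ and $\epsilon$. They also do not identify the right entropy, because all Rényi entropies coincide for uniform weights.

Sharp results are known for several neighboring problems. The case $\alpha=0$ with uniform weights is equivalence testing for a collection of binary distributions [3]. It was settled in the sampling and query models by Diakonikolas and Kane [4], and at high confidence in the sampling model in [5]. Valiant and Valiant [6] showed that a truncated $2/3$-quasinorm governs identity testing; see [7] for every distance and confidence level. Identity testing is the analogue of the case where $\alpha=0$ and groups are sampled from $\mathbf w$ itself. The closest work to our analysis of a fixed sampling distribution is by Chhor, Mukherjee and Sen [8]. They find minimax rates for sparse Gaussian signals under a given variance profile, at constant error probability. These works do not treat weighted CVaR separation, and they do not optimize the i.i.d. sampling distribution.

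Our **main contributions** are:

- For every i.i.d. sampling distribution, we give a test and a matching converse (Theorems 1 and 3). Both hold for general weights and track the dependence on $\alpha$, $\epsilon$ and $\delta$.

- We find an optimal sampling distribution. Its cost is given by a single scalar equation (Corollary 2). In particular, at constant $\delta$, (1) improves to
$$
n=O\left(\frac1{\epsilon^2}\min\left\{\frac{2^{\frac12H_{2/3}(\mathbf w)}}{1-\alpha},\ \frac{2^{\frac12H_{4/5}(\mathbf w)}}{(1-\alpha)^2}\right\}\right).
$$

- We show that, for fixed $\alpha$, order $4/5$ is the correct one. Order $2/3$ describes the cost of sampling from $\mathbf w$ without reweighting (Corollary 3). We also close the gap for uniform weights over the whole range of $\alpha$ (Corollary 4).

- We determine the optimal non-adaptive and adaptive budgets up to universal constants (Theorems 2 and 4). This improves the non-i.i.d. bound of [1] quadratically, up to a necessary logarithm in the non-adaptive case, and removes the condition $\max_g w_g=O(\epsilon^4)$.

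Section II sets up the problem. Section III describes the tests, and Section IV states the converse results. Section V evaluates the bounds in special cases. The main proofs are in the appendices.

## II. Background & Notation

Let $\mathcal G$ be a finite set of $k$ groups with known positive weights $\mathbf w$ summing to one. For $Q\subseteq\mathcal G$, write $w(Q)=\sum_{g\in Q}w_g$. As in [1], a record $Z$ has distribution $P$, a group $G$, and a binary quality of service $L(Z)$. Put

$$
\mu_g=\mathbb E_P[L(Z)\mid G=g],\qquad \bar\mu=\sum_g w_g\mu_g,\qquad \beta=1-\alpha\in(0,1].
$$

For statistical parity, $L$ indicates a positive prediction. For equal opportunity as formulated in [1], $P$ is also conditioned on a negative label.

**Definition 1 (CVaR Fairness [1]).**
$$
F_\alpha(\mu)=\frac1\beta\max_{Q:\,w(Q)\le\beta}\ \sum_{g\in Q}w_g|\mu_g-\bar\mu| .
$$

**Definition 2 ($(\epsilon,\delta)$-Test).** An $(\epsilon,\delta)$-test decides between $\mathrm H_0:F_\alpha(\mu)=0$ and $\mathrm H_1:F_\alpha(\mu)\ge\epsilon$. Its error probability must be at most $\delta$ for every $\mu\in[0,1]^{\mathcal G}$ in either hypothesis.

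Our tests use only the pairs $(G,L(Z))$. Our converses keep the law of $Z$ given $(G,L(Z))$ fixed. We therefore identify a sample from group $g$ with a $\mathrm{Ber}(\mu_g)$ variable.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/3$. We assume $\max_g w_g\le\beta$, as does Theorem 1 of [1]. Then $\mathrm H_0$ says exactly that all $\mu_g$ are equal. The converse results also assume

$$
\max_g w_g\le\tfrac12,\qquad \epsilon\le\tfrac1{100}.\tag{2}
$$

The first condition is automatic when $\alpha\ge1/2$. We write

$$
\ell=\ln(1/\delta)>1,\qquad u_g=\frac{\ell w_g}{\beta},
$$

so that $u_g\le\ell$ and $\sum_g u_g=\ell/\beta$. The constants $c,C$, and those in $O,\Omega,\Theta$, are universal unless a subscript indicates otherwise.

## III. Optimal Tests for CVaR Fairness

### A. Data collection process

**Definition 3 (Sampling Models).**

1. In *weighted sampling* with marginal $\mathbf v$, the auditor receives $n$ i.i.d. samples whose groups have law $\mathbf v$. We write $n(\mathbf v)$ for the least $n$ that admits an $(\epsilon,\delta)$-test, and $n_{\rm iid}=\min_{\mathbf v}n(\mathbf v)$.
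2. In *non-adaptive sampling*, the auditor draws a random vector $(M_g)$ before seeing data and receives $M_g$ samples from group $g$. We write $n_{\rm na}$ for the infimum of $\sum_g\mathbb E M_g$ over $(\epsilon,\delta)$-tests.
3. In *adaptive sampling*, the next group and the decision to stop may depend on earlier outcomes. We write $n_{\rm ad}$ for the infimum of the worst-case expected number of samples.

The attribute specific sampling of [1] is non-adaptive. Clearly $n_{\rm ad}\le n_{\rm na}\le n_{\rm iid}$.

### B. Proposed statistic

We first remove the unknown common mean by a standard symmetrization. Take a sample $X$ from group $g$ and an independent reference sample $X'\sim\mathrm{Ber}(\nu)$. Output $S=2X-1$ or $S=1-2X'$, each with probability $1/2$. We call $S$ a *sign* from group $g$. Its mean is

$$
\theta_g=\mu_g-\nu\in[-1,1].
$$

Under weighted sampling, we use every second sample as a reference, so $\nu=\sum_g v_g\mu_g$. In the other models, references come from one fixed group. In all cases a sign costs two samples, and $\theta=0$ under $\mathrm H_0$.

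**Lemma 1 (Mass of Large Gaps).** *Let $\gamma=\epsilon/4$. Under $\mathrm H_1$, for every $\nu$,*
$$
\sum_g w_g|\theta_g|\,\mathbf 1\{|\theta_g|\ge\gamma\}\ge\beta\gamma .
$$

The next function measures how much disparity a group can hide. Its arguments are the rescaled weight $u$ and the rescaled number of samples $t$.

**Definition 4 (Hidden Disparity).** For $u,t>0$, put $z=u^2/t$ and

$$
\phi(u,t)=\begin{cases}\max\{z,z^{2/3}\},& t\le\max\{u,\sqrt u\}\quad\text{(first branch)},\\[2pt] u^2/(e^t-1)^2,& t>\max\{u,\sqrt u\}\quad\text{(second branch)}.\end{cases}
$$

Set $\phi(u,0)=\infty$, and count $t=0$ in the first branch. A pair $(N,B)$, with $N>0$ and $B\subseteq\mathcal G$, is *$\eta$-feasible* for $\mathbf v$ if

$$
w(B)\le\eta\qquad\text{and}\qquad\sum_{g\notin B}\phi(u_g,Nv_g)\le\ell .
$$

Let $N_\eta(\mathbf v)$ be the infimum of $N$ over these pairs, with $\inf\emptyset=\infty$.

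Our statistic is a split likelihood ratio in the sense of Wasserman, Ramdas and Balakrishnan [9]. A pilot sample selects a number $s_g$ for each group. We then take a fresh sum $D'_g$ of $\mathrm{Poi}(m_g)$ signs from each group and form

$$
W=\exp\sum_g\big(\lambda_gD'_g-m_g(\cosh\lambda_g-1)\big),\qquad \sinh\lambda_g=s_g.\tag{3}
$$

Under $\mathrm H_0$, we have $\mathbb EW=1$ for any pilot rule. The power depends on the choice of rule, which the next lemma supplies.

**Lemma 2 (Pilot Rule).** *Let $u,t>0$, $\gamma\in(0,1]$, $m=t/\gamma^2$ and $c_0=1/4608$. There is an explicit randomized rule that maps $\mathrm{Poi}(400m)$ independent signs of mean $\theta$ to a number $s$ such that, for every $\theta\in[-1,1]$,*

$$
\ln\mathbb E\,e^{m(s^2-s\theta)}\le28\,\phi(u,t)-c_0\,\frac{u|\theta|}{\gamma}\,\mathbf 1\{|\theta|\ge\gamma\}.
$$

Lemma 1 is proved in Appendix A, and Lemma 2 in Appendix B.

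### C. A test under weighted sampling

> **Algorithm 1 (Split CVaR Test).**
>
> **Input:** a marginal $\mathbf v$ and a $(\beta\epsilon/8)$-feasible pair $(N,B)$.
>
> 1. Set $\gamma=\epsilon/4$, $A=(112/c_0)^{3/2}$, $J=12/c_0$, $t_g=ANv_g$ and $m_g=t_g/\gamma^2$.
> 2. In each of $J$ independent rounds:
>    - Draw $\mathrm{Poi}(400AN/\gamma^2)$ pilot signs. For $g\notin B$, compute $s_g$ by Lemma 2 with parameters $(u_g,t_g,\gamma)$. For $g\in B$, set $s_g=0$.
>    - Draw $\mathrm{Poi}(AN/\gamma^2)$ fresh signs and compute (3).
> 3. If the rounds require more than $802JAN/\gamma^2$ signs in total, stop and return $\mathrm H_0$.
> 4. Otherwise, return $\mathrm H_1$ exactly when the product of the $J$ statistics is at least $1/\delta$.

**Theorem 1 (Achievability with weighted sampling).** *Algorithm 1 is an $(\epsilon,\delta)$-test. Consequently, for every $\mathbf v$,*
$$
n(\mathbf v)\le C\,\frac{N_{\beta\epsilon/8}(\mathbf v)}{\epsilon^2}.
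$$

The proof is in Appendix B. We next optimize over $\mathbf v$.

**Definition 5 (Optimal Marginal).** Let $0\le\eta<1/2$. Delete groups in increasing order of weight for as long as the total deleted weight stays at most $\eta$. Call the remaining set $\mathcal G_\eta$. Put

$$
\psi_g(N)=\ln\left(1+\min\left\{\Big(\frac{N\ell w_g^2}{\beta^2}\Big)^{1/3},\Big(\frac{N^3\ell w_g^4}{\beta^4}\Big)^{1/5}\right\}\right).
$$

Let $N^\star_\eta$ be the unique positive solution of

$$
N=\frac\ell\beta+\sum_{g\in\mathcal G_\eta}\psi_g(N),\tag{4}
$$

and define the probability vector

$$
v^\star_g=\frac{u_g+\psi_g(N^\star_\eta)\,\mathbf 1\{g\in\mathcal G_\eta\}}{N^\star_\eta}.
$$

**Proposition 1 (Optimality of $\mathbf v^\star$).** *We have $N_\eta(\mathbf v^\star)\le6N^\star_\eta$. If $\max_g w_g\le1/2$, then $N_\eta(\mathbf v)\ge N^\star_\eta/182$ for every $\mathbf v$.*

The following simpler bounds can be compared directly with Corollary 1 of [1].

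**Corollary 1 (Sample complexity of Algorithm 1).** *For every $\mathbf v$ with positive entries,*

$$
n(\mathbf v)=O\left(\frac{\sqrt\ell\,\big(\sum_g w_g^2/v_g^2\big)^{1/2}}{\beta\epsilon^2}+\frac{\ell\sum_g w_g^2/v_g}{\beta^2\epsilon^2}\right).
$$

*For the marginal $\mathbf v^\star$ with $\eta=\beta\epsilon/8$,*

$$
n(\mathbf v^\star)=O\left(\frac{\ell}{\beta\epsilon^2}+\frac{\sqrt\ell}{\epsilon^2}\min\left\{\frac{2^{\frac12H_{2/3}(\mathbf w)}}{\beta},\frac{2^{\frac12H_{4/5}(\mathbf w)}}{\beta^2}\right\}\right).
$$

Both statements are proved in Appendix C. At constant $\delta$, the first bound is the general bound of [1] with $\epsilon^{-4}$ replaced by $\epsilon^{-2}$. The second removes the last term of (1) and can also reduce its first term, since $H_{4/5}\le H_{2/3}$.

### D. Tests under non-i.i.d. sampling

Define
$$
K=\sum_g\min\{1,u_g\},\qquad\text{so that}\qquad \frac1\beta\le K\le\frac\ell\beta .
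$$

**Theorem 2 (Achievability with non-i.i.d. sampling).**
$$
n_{\rm na}=O\left(\frac{\ell/\beta+K\ln(1/\beta)}{\epsilon^2}\right),\qquad n_{\rm ad}=O\left(\frac{\ell}{\beta\epsilon^2}\right).
$$
*The adaptive test stays within its budget on every run.*

The proof is in Appendix E. Both tests examine many groups coarsely and a few groups finely. This is Levin's work-investment strategy [10]. The adaptive test also uses Wald's sequential stopping [11], as is common in searches for a biased coin; see [12].

## IV. Converse Results for CVaR Fairness Testing

Theorem 1 cannot be improved for any marginal, apart from constants.

**Theorem 3 (Converse for weighted sampling).** *Assume (2). For every $\mathbf v$,*
$$
n(\mathbf v)\ge c\,\frac{N_{32\beta\epsilon}(\mathbf v)}{\epsilon^2}.
$$

The proof, in Appendix D, uses Ingster's mixture method [13]. The converse of [1] perturbs a fixed set of groups. We instead give each group its own perturbation probability and amplitude, a form of prior also used in [8].

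Combining Theorems 1 and 3 with Proposition 1 gives our main result.

**Corollary 2 (Optimal i.i.d. Sample Complexity).** *Assume (2). Then*
$$
c\,\frac{N^\star_{32\beta\epsilon}}{\epsilon^2}\ \le\ n_{\rm iid}\ \le\ C\,\frac{N^\star_{\beta\epsilon/8}}{\epsilon^2}.
$$

The two sides are the same expression, up to constants multiplying the sample size and $\epsilon$. This is the sense in which the bounds of [6] match. The two truncations are identical when $32\beta\epsilon<\min_g w_g$.

For non-i.i.d. sampling, no truncation is needed.

**Theorem 4 (Converse for non-i.i.d. sampling).** *Assume (2). Both bounds of Theorem 2 are tight for every $\mathbf w$:*
$$
n_{\rm na}=\Theta\left(\frac{\ell/\beta+K\ln(1/\beta)}{\epsilon^2}\right),\qquad n_{\rm ad}=\Theta\left(\frac{\ell}{\beta\epsilon^2}\right).
$$

The proof is in Appendix F. At constant $\delta$, we have $K=\Theta(1/\beta)$, so adaptivity saves a factor $\Theta(\ln(e/\beta))$.

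## V. Entropy Bounds and Examples

Define the truncated entropy $H^\eta_\rho(\mathbf w)=\frac1{1-\rho}\log_2\sum_{g\in\mathcal G_\eta}w_g^\rho$. The corollaries in this section are proved in Appendix C.

**Corollary 3 (Order $4/5$).** *For $0\le\eta<1/2$,*

$$
c\left(\ell+\sqrt\ell\,2^{\frac12H^\eta_{4/5}(\mathbf w)}\right)\le N^\star_\eta\le\frac C{\beta^2}\left(\ell+\sqrt\ell\,2^{\frac12H^\eta_{4/5}(\mathbf w)}\right).\tag{5}
$$

*If (2) holds and $32\beta\epsilon<\min_g w_g$, then*

$$
n_{\rm iid}=\Theta_\alpha\left(\frac{\ell+\sqrt\ell\,2^{\frac12H_{4/5}(\mathbf w)}}{\epsilon^2}\right),
$$

*and, for every $\mathbf v$ with positive entries,*

$$
n(\mathbf v)=\Theta_\alpha\left(\frac{\ell\sum_g w_g^2/v_g+\sqrt\ell\,\big(\sum_g w_g^{4/3}v_g^{-2/3}\big)^{3/2}}{\epsilon^2}\right).\tag{6}
$$

For fixed $\alpha$ and $\delta$, the second term of (6) dominates the first up to a constant. For small $\epsilon$, the best possible test therefore has the following cost. The last column refers to Example 1.

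| Marginal | Order of $\epsilon^2\,n(\mathbf v)$ | Example 1 |
|---|---|---|
| $\mathbf v=\mathbf w$ | $2^{\frac12H_{2/3}}$ | $k^{1/4}$ |
| $v_g\propto w_g^{2/3}$, as in [1] | $2^{\frac13H_{2/3}+\frac16H_{8/9}}$ | $k^{1/6}$ |
| $v_g\propto w_g^{4/5}$, or $\mathbf v^\star$ | $2^{\frac12H_{4/5}}$ | $1$ |

**Example 1 (Many Rare Groups).** Give $k-2$ groups weight $k^{-5/4}$ each, and split the remaining weight equally between two groups. Take $\alpha\le1/2$. Then $\sum_g w_g^{2/3}=\Theta(k^{1/6})$, while $\sum_g w_g^{4/5}$ and $\sum_g w_g^{8/9}$ are $\Theta(1)$. The optimal cost does not grow with $k$. The marginal of [1] loses a factor $k^{1/6}$, whichever test is applied to its samples.

**Corollary 4 (Uniform Weights).** *Let $w_g=1/k$, with $k\ge2$, $\beta\ge1/k$ and $\epsilon\le1/100$. Then*

$$
n_{\rm iid}=\Theta\left(\frac1{\epsilon^2}\left[\frac\ell\beta+k\ln\left(1+\frac1\beta\sqrt{\frac\ell k}\right)\right]\right).
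$$

For constant $\delta$ and $\beta\ge k^{-1/2}$, this is $\Theta(\sqrt k/(\beta\epsilon^2))$. It exceeds the converse of [1] by a factor of order $\alpha^{-2}\beta^{-1/2}$. At $\beta=1/k$, CVaR fairness equals the largest gap, and the cost is $\Theta(k\ln(k/\delta)/\epsilon^2)$. At $\beta=1$, we recover the binary case of [5, Theorem 1.4]. The transition at $\beta=k^{-1/2}$ parallels the one in sparse Gaussian detection [14].

## VI. Concluding remarks

*Conclusion.* We characterized the cost of CVaR fairness testing under weighted, non-adaptive and adaptive sampling. Under weighted sampling, equation (4) gives the optimal cost and a marginal that attains it. For a fixed CVaR level, the relevant Rényi entropy has order $4/5$.

*Limitations.* The converses assume (2). For general weights, the i.i.d. bounds differ by a constant factor in the truncation level. We have not optimized the numerical constants or evaluated the tests empirically. As with any CVaR audit, a model can pass while treating a set of groups of very small total weight badly.

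*Future Work.* It remains to close the constant in the truncation level, and to treat the tolerant null hypothesis $F_\alpha\le\epsilon_0$.

## Appendix A. Basic Properties

**Proof of Lemma 1.** Let $R$ be the sum in the statement, and put $\bar\theta=\sum_g w_g\theta_g$. Then $|\bar\theta|\le\gamma+R$. If $w(Q)\le\beta$, then also $\sum_{g\in Q}w_g|\theta_g|\le\beta\gamma+R$. Since $\mu_g-\bar\mu=\theta_g-\bar\theta$,

$$
4\beta\gamma\le\beta F_\alpha(\mu)\le(\beta\gamma+R)+\beta(\gamma+R)\le2\beta\gamma+2R.\qquad\square
$$

**Lemma 3 (Properties of $\phi$).** *Let $z=u^2/t$.*

(a) *On the first branch $\phi\ge u$. On the second branch $\phi\le u^2/t^2\le u$.*

(b) *For $A\ge1$, $\phi(u,At)\le A^{-2/3}\phi(u,t)$.*

(c) *$\phi\le\max\{z,z^{2/3}\}\le\phi+u$, and $\phi\le u^2/t+u^2/t^2$.*

(d) *If $\eta\le1/2$, every $\eta$-feasible pair has $N\ge\ell/(4\beta)$.*

*Proof.* The function $\max\{z,z^{2/3}\}$ decreases in $t$ and equals $u$ at $t=\max\{u,\sqrt u\}$. Together with $e^t-1\ge t$, this gives (a).

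The function $t^{2/3}\phi(u,t)$ is nonincreasing on each branch. By (a), it does not jump upward between them. This gives (b).

For (c), note that $u^2/t^2\le z^{2/3}$ exactly when $t\ge\sqrt u$. On the second branch, therefore, $\phi\le u^2/t^2\le\max\{z,z^{2/3}\}\le u$. On the first branch, only the last claim with $z<1$ needs checking. In that case $u<1$ and $t\le\sqrt u$, so $\phi=z^{2/3}\le u^2/t^2$.

For (d), we have $t+\phi/4\ge u$. On the first branch this follows from $t+u^2/(4t)\ge u$, and on the second from $t>u$. Summing over $g\notin B$ gives $N+\ell/4\ge\ell/(2\beta)$. $\square$

**Lemma 4 (Poisson Sums of Signs).** *Let $D$ be the sum of $\mathrm{Poi}(m)$ independent signs of mean $\theta\in[0,1]$.*

(a) *For $0\le x\le2$, each of the events $\pm(D-m\theta)\ge mx$ has probability at most $e^{-mx^2/4}$.*

(b) *For integers $d\ge1$, $\Pr(D=-d)\le e^{-2\theta d}\Pr(D=d)$.*

(c) *Let $m\ge1$, and let $\sigma$ be the sign of $D$, with ties broken by a fair coin. Then*
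$$
h:=\frac12\ln\frac{\Pr(\sigma=1)}{\Pr(\sigma=-1)}\ge\frac{\sqrt m\,\theta}{24}.
$$

*Proof.* The variable $D$ is the difference of independent Poisson variables with means $m(1\pm\theta)/2$. Hence

$$
\mathbb Ee^{\lambda D}=\exp\big(m(\cosh\lambda-1+\theta\sinh\lambda)\big).\tag{7}
$$

This identity also holds for negative $\theta$. Since $e^x\le1+x+x^2$ on $[-1,1]$, it gives $\mathbb Ee^{\lambda(D-m\theta)}\le e^{m\lambda^2}$ for $|\lambda|\le1$. Markov's inequality with $\lambda=\pm x/2$ proves (a).

Exchanging the two Poisson counts gives $\Pr(D=-d)=\big(\frac{1-\theta}{1+\theta}\big)^d\Pr(D=d)$, which proves (b).

For (c), put $\xi=\sqrt m\,\theta$. If $\xi\ge2$, then (a) and $\Pr(\sigma=1)\ge1/2$ give $h\ge\xi^2/8-\frac12\ln2\ge\xi/24$.

Suppose $\xi<2$, and put $b=m^2\theta^2$. The odd cumulants of $D$ equal $m\theta$ and the even ones equal $m$. Thus $\mathbb ED^2=m+b$ and

$$
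\mathbb ED^4=m+4b+3m^2+6mb+b^2\le5(m+b)^2.
$$

The Paley–Zygmund inequality gives $\Pr(|D|\ge\sqrt m/2)\ge9/80>1/9$. By (b),

$$
h\ge\tanh h=\mathbb E\sigma\ge\mathbb E\tanh(\theta|D|)\ge\tfrac19\tanh(\xi/2)\ge\xi/24,
$$

where the last step uses $\tanh x\ge3x/4$ on $[0,1]$. $\square$

We also use an elementary packing fact.

**Fact 1.** *Every set of groups of total weight at least $\beta$ has a subset of weight in $[\beta/2,\beta]$.*

*Proof.* If some group has weight at least $\beta/2$, take it. Otherwise, add groups until the weight first reaches $\beta/2$. $\square$

## Appendix B. Upper Bound under Weighted Sampling

**Proof of Lemma 2.** Put $a=u/\gamma$, so that $z=u^2/t=a^2/m$. Write $V=m(s^2-s\theta)$ and $R=\mathbb Ee^V$. All rules below are symmetric under negating the signs, so we may assume $\theta\ge0$.

In Cases 1 and 2, we first thin the pilot to $\mathrm{Poi}(m)$ signs. The three cases cover all $(u,t)$: the first branch with $z<1$, and the second branch with $t\le1$, both fall under Case 2.

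*Case 1: first branch and $z\ge1$.* Here $\phi=z$. Let $\sigma$ be the sign of the pilot sum, with ties broken by a fair coin, and set $s=a\sigma/m$. By Lemma 4(a),

$$
R\le e^{z-a\theta}\big(1+e^{2a\theta-m\theta^2/4}\big)\le e^{z-a\theta}(1+e^{4z})\le e^{6z-a\theta}.
$$

*Case 2: $t\le1$ and $z<1$.* Then $u<1$. Define

$$
y=\max\{1,(u/t^2)^{1/3}\},\qquad\theta_*=\gamma y,\qquad f=\frac u{ty}=\frac a{m\theta_*}.
$$

These satisfy

$$
f\le m\theta_*^2=ty^2=\max\{t,z^{1/3}\}\le1.\tag{8}
$$

On the first branch, $f^2=a\theta_*=\phi$. On the second branch, $\theta_*=\gamma$ and $f^2=u^2/t^2\le3\phi$, because $e^t-1\le(e-1)t$. On both branches, $a\theta\,\mathbf 1\{\gamma\le\theta<\theta_*\}\le\phi$. It therefore suffices to prove

$$
\ln R\le9f^2-c_0a\theta\,\mathbf 1\{\theta\ge\theta_*\}.\tag{9}
$$

If $\theta_*>1$, the rule $s=0$ satisfies (9). Assume from now on that $\theta_*\le1$.

Suppose $m\ge1$. Take $\sigma$ and $h$ as in Lemma 4(c), and set $s=f\sigma/(48\sqrt m)$. Then $V\le f^2-x\sigma$, where $x=f\sqrt m\,\theta/48\le h/2$. Moreover,

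$$
\mathbb Ee^{-x\sigma}=\frac{\cosh(h-x)}{\cosh h}\le e^{-x\tanh(h/2)}\le1.
$$

For $\theta\ge\theta_*$, Lemma 4(c) and (8) give $\tanh(h/2)\ge\sqrt m\,\theta_*/96$. Thus $x\tanh(h/2)\ge fm\theta\theta_*/4608=c_0a\theta$, and (9) follows.

Suppose $m<1$. Let $\sigma$ be the first pilot sign, or $0$ if there is none, and set $s=f\sigma/m$. Then $\Pr(\sigma\ne0)=1-e^{-m}\in[m/2,m]$. By (8), $f\le m$, so $V=f^2\sigma^2/m-f\theta\sigma$ satisfies $|V|\le2f\le2$. Using $e^x\le1+x+2x^2$ on $[-2,2]$, we get

$$
R\le1+\big(f^2-mf\theta^2/2\big)+8f^2.
$$

For $\theta\ge\theta_*$ we have $mf\theta^2\ge a\theta$, so (9) follows again.

*Case 3: $t>\max\{u,1\}$.* Here $\phi\ge u^2e^{-2t}$ and $z\le\min\{u,u^2\}$. Let $D$ be the sum of all pilot signs, and set

$$
\sigma=\operatorname{sgn}(D)\,\mathbf 1\{|D|\ge200m\gamma\},\qquad s=\frac{a\sigma}{8m}.
$$

With $y=\theta/\gamma$, we have $V=z\sigma^2/64-uy\sigma/8$. Let $p_+,p_0,p_-$ be the probabilities that $\sigma=1,0,-1$. Lemma 4(b) gives

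$$
p_-\le e^{-400ty}p_+.\tag{10}
$$

Suppose $y\le1/4$. Lemma 4(a) gives $p_++p_-\le2e^{-6t}$. By (10), $p_-e^{uy/8}\le p_+$, which implies $p_+e^{-uy/8}+p_-e^{uy/8}\le p_++p_-$. Hence

$$
R\le1+2e^{-6t}(e^{z/64}-1)\le1+u^2e^{-2t}\le e^{\phi}.
$$

Suppose $y>1/4$. Put $x=ty/16>1/64$ and $Y=x(\sigma^2-2\sigma)$. Since $z/64\le uy/16$, we have $V\le(u/t)Y$. As $u/t\le1$, Jensen's inequality gives $R\le(\mathbb Ee^Y)^{u/t}$, where

$$
\mathbb Ee^Y=p_0+p_+e^{-x}+p_-e^{3x}.
$$

For $x\ge1/64$,

$$
e^{-x}+e^{-397x}\le e^{-x/2},\tag{11}
$$

because $e^{-1/128}+e^{-6}<1$. By (10) and (11), $\mathbb Ee^Y\le p_0+p_+\le1$. This settles $1/4<y<1$.

If $y\ge1$, Lemma 4(a) gives

$$
p_0+p_-\le\Pr(D\le200m\theta)\le e^{-25ty^2}\le e^{-400x}.
$$

Then (11) gives $\mathbb Ee^Y\le e^{-x/2}$, so $\ln R\le-uy/32=-a\theta/32$. $\square$

**Proof of Theorem 1.** First ignore the cap in Step 3. By Poisson splitting, the pilot and fresh samples of all groups are independent. Group $g$ has $\mathrm{Poi}(400m_g)$ pilot signs and $\mathrm{Poi}(m_g)$ fresh signs. Feasibility forces $v_g>0$ for $g\notin B$, so Lemma 2 applies to these groups.

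Under $\mathrm H_0$, (7) gives $\mathbb EW=1$ in each round. By Markov's inequality, the test rejects with probability at most $\delta$.

Under $\mathrm H_1$, use (7) and $2(\cosh\lambda-1)\le\sinh^2\lambda$ to obtain

$$
\mathbb E[W^{-1}\mid s]=\exp\sum_g m_g\big(2(\cosh\lambda_g-1)-\theta_gs_g\big)\le\exp\sum_g m_g(s_g^2-\theta_gs_g).
$$

Since $w(B)\le\beta\gamma/2$ and $|\theta_g|\le1$, Lemma 1 gives

$$
\sum_{g\notin B}\frac{u_g|\theta_g|}\gamma\,\mathbf 1\{|\theta_g|\ge\gamma\}\ge\frac\ell2 .
$$

Independence, Lemma 2 and Lemma 3(b) now give

$$
\ln\mathbb EW^{-1}\le28A^{-2/3}\ell-c_0\ell/2=-c_0\ell/4.
$$

The reciprocal of the product over the $J$ rounds thus has mean at most $\delta^3$. The product is therefore below $1/\delta$ with probability at most $\delta^2$.

The total number of signs is Poisson with mean $\Lambda=401JAN/\gamma^2$, and $\Lambda\ge6\ell$ by Lemma 3(d). It exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}\le\delta^2$. The cap does not increase the error under $\mathrm H_0$, and it leaves the error under $\mathrm H_1$ at most $2\delta^2\le\delta$. The test uses at most $4\Lambda=O(N/\epsilon^2)$ samples. $\square$

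## Appendix C. The Optimal Marginal and Its Consequences

Let $\Psi(N)$ be the right side of (4). For $A\ge1$, we have $\ln(1+Ax)\le A\ln(1+x)$. Hence $\Psi(N)/N^{3/5}$ is nonincreasing, and $\Psi(N)/N$ decreases continuously and strictly from $\infty$ to $0$. So (4) has a unique positive solution. The same monotonicity shows that, for $A\ge1$,

$$
\Psi(N)\le AN\ \Rightarrow\ N^\star_\eta\le A^{5/2}N,\qquad\Psi(N)\ge N/A\ \Rightarrow\ N^\star_\eta\ge A^{-5/2}N.\tag{12}
$$

**Lemma 5 (Allocation to One Group).** *For $\kappa,u>0$, let $x=\min\{(\kappa u^2)^{1/3},(\kappa^3u^4)^{1/5}\}$ and $\psi=\ln(1+x)$.*

(a) *For all $t\ge0$, $t+\kappa\phi(u,t)\ge\psi$.*

(b) *If $\kappa\ge1$, then $\kappa\,\phi(u,2u+2\psi)\le2\psi$.*

For $\kappa=N/\ell$ and $u=u_g$, this $\psi$ equals $\psi_g(N)$.

*Proof.* (a) We may assume $0<t\le\psi\le x$. On the first branch,
$$\kappa\phi\ge\kappa u^{4/3}t^{-2/3}\ge x^{5/3}x^{-2/3}=x.$$
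On the second branch, $e^t-1\le x$, so $\kappa\phi\ge\kappa u^2/x^2\ge x$.

(b) Put $t=2u+2\psi$. If $\kappa^2u\le1$, then $x=(\kappa^3u^4)^{1/5}$ and $u^2\le x\le\sqrt u\le1$. Thus $t\ge2\psi\ge x$, and

$$
\kappa\phi(u,t)\le\kappa\phi(u,x)=\kappa u^{4/3}x^{-2/3}=x\le2\psi.
$$

If $\kappa^2u>1$, then $x=(\kappa u^2)^{1/3}>\sqrt u$. We have $t>u$. When $u\le1$, we also have $t>2\ln(1+\sqrt u)\ge\sqrt u$. So $t$ lies on the second branch. Since $e^t-1\ge x(2+x)$,

$$
\kappa\phi(u,t)\le\frac x{(2+x)^2}\le\frac x{1+x}\le\psi.\qquad\square
$$

**Proof of Proposition 1.** Take $\kappa=N^\star_\eta/\ell\ge1$. Lemma 5(b) gives

$$
\sum_{g\in\mathcal G_\eta}\phi(u_g,2N^\star_\eta v^\star_g)\le\frac2\kappa\sum_{g\in\mathcal G_\eta}\psi_g(N^\star_\eta)\le2\ell.
$$

By Lemma 3(b) and $3^{-2/3}<1/2$, the pair $(6N^\star_\eta,\mathcal G\setminus\mathcal G_\eta)$ is $\eta$-feasible.

Conversely, let $(N,B)$ be $\eta$-feasible for some $\mathbf v$. Summing Lemma 5(a), with $\kappa=N/\ell$ and $t=Nv_g$, gives

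$$
\sum_{g\notin B}\psi_g(N)\le2N.
$$

Let $g_0$ be a lightest group of $\mathcal G_\eta$, and put $B'=(\mathcal G\setminus\mathcal G_\eta)\cup\{g_0\}$. Then $B'$ consists of the lightest groups, and $w(B')>\eta\ge w(B)$. The ratio $\psi_g(N)/w_g$ is nonincreasing in $w_g$. Hence $\sum_{B}\psi_g\le\sum_{B'}\psi_g$.

Since $w(\mathcal G_\eta)>1/2$, the set $\mathcal G_\eta$ has at least two groups. Among them, $g_0$ has the smallest $\psi_g$. Therefore

$$
\sum_{g\in\mathcal G_\eta}\psi_g(N)\le2\sum_{g\notin B'}\psi_g(N)\le2\sum_{g\notin B}\psi_g(N)\le4N.
$$

With Lemma 3(d), this gives $\Psi(N)\le8N$. By (12), $N^\star_\eta\le8^{5/2}N\le182N$. $\square$

**Proof of Corollary 1.** Take $B=\emptyset$. By Lemma 3(c),

$$
\sum_g\phi(u_g,Nv_g)\le\frac{\ell^2}{\beta^2N}\sum_g\frac{w_g^2}{v_g}+\frac{\ell^2}{\beta^2N^2}\sum_g\frac{w_g^2}{v_g^2}.
$$

Choose $N$ so that both terms are at most $\ell/2$. Theorem 1 then gives the first bound.

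For the second bound, either $N^\star_\eta\le2\ell/\beta$, or the sum in (4) is at least $N^\star_\eta/2$. In the latter case, use $\ln(1+x)\le x$ and keep either entry of the minimum. Solving for $N^\star_\eta$ gives

$$
N^\star_\eta\le\frac{2\ell}\beta+C\sqrt\ell\,\min\left\{\frac1\beta\Big(\sum_{\mathcal G_\eta}w_g^{2/3}\Big)^{3/2},\ \frac1{\beta^2}\Big(\sum_{\mathcal G_\eta}w_g^{4/5}\Big)^{5/2}\right\}.\tag{13}
$$

Now apply Proposition 1 and Theorem 1. $\square$

**Proof of Corollary 3.** The upper bound in (5) follows from (13).

For the lower bound, keep $\mathcal G_\eta$ fixed and replace $\beta$ by $1$ in (4). This can only decrease the solution, which we call $N$. Put $\kappa=N/\ell\ge1$, $u_g=\ell w_g$ and $x_g=(\kappa^3u_g^4)^{1/5}$. If $\kappa^2u_g\le1$, then $x_g\le2\psi_g(N)$, as in the proof of Lemma 5. Otherwise, $x_g\le\kappa u_g=Nw_g$. Hence

$$
N^{3/5}\ell^{1/5}\sum_{\mathcal G_\eta}w_g^{4/5}=\sum_{\mathcal G_\eta}x_g\le3N.
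$$

Together with $N\ge\ell$, this proves (5).

Return to the original $\beta$, and assume $32\beta\epsilon<\min_g w_g$. Then no group can be deleted, and the formula for $n_{\rm iid}$ follows from Corollary 2. Theorems 1 and 3 give $n(\mathbf v)=\Theta(N_0(\mathbf v)/\epsilon^2)$.

Put $z_g=\ell^2w_g^2/(\beta^2Nv_g)$. By Lemma 3(c), the pair $(N,\emptyset)$ is feasible if $\sum_g z_g$ and $\sum_g z_g^{2/3}$ are both at most $\ell/2$. Conversely, feasibility forces both sums to be at most $2\ell/\beta$. Solving these inequalities for $N$ gives (6). $\square$

**Proof of Corollary 4.** Put $y=\beta^{-1}\sqrt{\ell/k}$, $r=\beta y^2+\ln(1+y)$ and $N=kr$. Then $\ell/\beta=k\beta y^2$, and

$$
\psi_g(N)=\ln\Big(1+\min\big\{(ry^2)^{1/3},(r^3y^2/\beta^2)^{1/5}\big\}\Big).
$$

If $y\le1$, then $y/2\le r\le2y$, and the minimum is $\Theta(y)$. If $y>1$, then $1/2\le r\le2y^2$, and the minimum lies between $cy^{2/5}$ and $Cy^{4/3}$. In both cases, $\psi_g(N)=\Theta(\ln(1+y))$.

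Since $k/2\le|\mathcal G_\eta|\le k$, we get $\Psi(N)=\Theta(N)$. By (12), $N^\star_\eta=\Theta(N)$ for every $\eta<1/2$. Corollary 2 completes the proof. $\square$

## Appendix D. Converse under Weighted Sampling

**Proof of Theorem 3.** Suppose an $(\epsilon,\delta)$-test uses $n\ge1$ samples with marginal $\mathbf v$.

*Step 1: amplification and Poissonization.* The majority of $2r+1$ independent runs errs with probability at most $(4\delta(1-\delta))^r\le\delta^{r/10}$. So $n'=4001n$ samples give error at most $\delta^{200}$.

Draw $\mathrm{Poi}(2n')$ samples. Run the amplified test if there are at least $n'$ of them, and accept otherwise. The first event has probability at least $1/2$. The resulting test rejects with probability at most $\delta^{200}$ under $\mathrm H_0$, and at least $(1-\delta^{200})/2$ under $\mathrm H_1$.

Set
$$
\gamma=32\epsilon,\qquad m_g=2n'v_g,\qquad N=2n'\gamma^2,\qquad t_g=Nv_g=m_g\gamma^2 .
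$$
It suffices to prove $N\ge N_{\beta\gamma}(\mathbf v)$. Suppose this fails.

*Step 2: the prior.* Define
$$
r_g=\min\{\phi(u_g,t_g),\ u_g/\gamma,\ \ell\}.
$$
We claim that $\sum_g r_g\ge\ell$. Otherwise no $r_g$ equals $\ell$, and the set $B=\{g:r_g=u_g/\gamma\}$ has $w(B)<\beta\gamma$ and $\sum_{g\notin B}\phi(u_g,t_g)<\ell$. Then $(N,B)$ would be feasible.

Since each $r_g\le\ell$, we can choose a set $I$ with $\ell\le\sum_{g\in I}r_g\le2\ell$. For $g\in I$, put
$$
y_g=\max\{1,r_g/u_g\},\qquad\pi_g=\min\{1,r_g/u_g\}.
$$
Then $u_g\pi_gy_g=r_g$, $1\le y_g\le1/\gamma$ and $u_gy_g\le\ell$.

Draw independent variables $\xi_g\sim\mathrm{Ber}(\pi_g)$ and uniform $\zeta_g\in\{\pm1\}$. Set $\theta_g=\gamma y_g\xi_g\zeta_g$ for $g\in I$, and $\theta_g=0$ otherwise. The random instance is $\mu_g=(1+\theta_g)/2$. Let $P_{\rm mix}$ be the resulting law of the data, and let $P_0$ be the law under $\mu\equiv1/2$.

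*Step 3: the divergence is small.* Both laws are products over groups. Encode the outcomes in a group as $S_i\in\{\pm1\}$, and drop the index $g$. The likelihood ratio at $\theta$ is $\Lambda_\theta=\prod_i(1+\theta S_i)$, and $\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=e^{m\theta\theta'}$. By $\mathrm{KL}\le\ln(1+\chi^2)$, the group contributes at most

$$
\ln\big(1+\pi^2(\cosh(ty^2)-1)\big)\tag{14}
$$

to $\mathrm{KL}(P_{\rm mix}\|P_0)$.

On the first branch, Lemma 3(a) gives $\pi=1$, and (14) is at most $\min\{ty^2,t^2y^4\}$. This vanishes if $t=0$. Otherwise, $y\le\phi/u=\max\{u/t,(u/t^2)^{1/3}\}$, so the minimum is at most $uy=r$.

On the second branch, $y=1$ and $\pi=u/(e^t-1)^2$. Then (14) is at most $\pi^2(e^t-1)^2=\pi u=r$.

Summing over $I$ gives

$$
\mathrm{KL}(P_{\rm mix}\|P_0)\le2\ell.\tag{15}
$$

*Step 4: the instance is often unfair.* Let $X=\sum_{g\in I}u_gy_g\xi_g$. Then $\mathbb EX\ge\ell$ and $\operatorname{Var}X\le\ell\,\mathbb EX\le(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge\ell/2$ with probability at least $1/8$.

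Condition on such a value of $\xi$. Then $\sum_g w_g|\theta_g|\ge\beta\gamma/2$. There is a set $Q$ within the support of $\theta$, depending only on $\xi$, such that

$$
w(Q)\le\beta,\qquad\sum_{g\in Q}w_g|\theta_g|\ge\beta\gamma/2.
$$

Indeed, take the whole support if its weight is at most $\beta$. Otherwise use Fact 1, and recall that each nonzero $|\theta_g|$ is at least $\gamma$.

Call $g\in Q$ *good* if $\zeta_g\sum_{g'\ne g}w_{g'}\theta_{g'}\le0$. Each $g\in Q$ is good with probability at least $1/2$. A good group satisfies

$$
|\mu_g-\bar\mu|\ge\tfrac12(1-w_g)|\theta_g|\ge\tfrac14|\theta_g|.
$$

The fraction of $\sum_Q w_g|\theta_g|$ carried by good groups lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. On that event,

$$
F_\alpha(\mu)\ge\frac1\beta\cdot\frac14\cdot\frac14\cdot\frac{\beta\gamma}2=\epsilon.
$$

So the prior gives $\mathrm H_1$ probability at least $1/24$.

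*Step 5: contradiction.* The test rejects with probability at least $1/50$ under $P_{\rm mix}$, and at most $e^{-200\ell}$ under $P_0$. By data processing,

$$
\mathrm{KL}(P_{\rm mix}\|P_0)\ge\frac{200\ell}{50}-\ln2>2\ell,
$$

which contradicts (15). $\square$

## Appendix E. Upper Bounds under Non-i.i.d. Sampling

**Proof of Theorem 2.** Let $\gamma=\epsilon/4$, and let $\gamma_j=2^j\gamma$ for the integers $j\ge0$ with $\gamma_j\le1$. A *probe* is a triple $i=(g,j,\zeta)$ with $\zeta\in\{\pm1\}$. Put

$$
b_i=16\cdot2^ju_g,\qquad p_i=\min\{1,b_i\},\qquad h_i=\max\{1,b_i\},
$$

so that $p_ih_i=b_i$. Both tests activate each probe independently with probability $p_i$. An active probe receives its own fresh signs from group $g$.

Call a probe *true* if $\zeta\theta_g\ge\gamma_j$. If $|\theta_g|\ge\gamma$, then group $g$ has a true probe with $2^j\ge|\theta_g|/(2\gamma)$. Lemma 1 and a geometric sum give

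$$
\sum_{i\text{ true}}b_i\ge8\ell\quad\text{under }\mathrm H_1,\qquad\qquad\sum_i4^{-j}b_i\le\frac{64\ell}\beta.\tag{16}
$$

Checking $b_i\le1$ and $b_i>1$ separately, we also have

$$
1-p_i+\tfrac{65}{64}\,p_ie^{-h_i}\le e^{-b_i/2}.\tag{17}
$$

*The non-adaptive test.* An active probe takes

$$
n_i=\left\lceil8\gamma_j^{-2}\big(h_i+\ln(64\cdot4^j/\beta)\big)\right\rceil
$$

signs. It *fires* if $\zeta$ times their average is at least $\gamma_j/2$. Let $T$ be the sum of $h_i$ over the probes that fire. The test rejects if $T\ge2\ell$.

By Hoeffding's inequality, an active probe fires under $\mathrm H_0$ with probability at most $e^{-h_i}4^{-j}\beta/64$. The same bound holds for the probability that an active true probe does not fire.

Under $\mathrm H_0$, (16) and $p_i\le b_i$ give
$$
\mathbb Ee^T\le\prod_i\big(1+p_i4^{-j}\beta/64\big)\le e^\ell ,
$$
so $\Pr(T\ge2\ell)\le\delta$. Under $\mathrm H_1$, (16) and (17) give $\mathbb Ee^{-T}\le e^{-4\ell}$, so $\Pr(T<2\ell)\le\delta^2$.

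Finally, $p_i\le16\cdot2^j\min\{1,u_g\}$. The expected number of samples is therefore

$$
2\sum_i p_in_i\le\frac C{\gamma^2}\sum_i4^{-j}\Big(b_i+p_i\big(j+\ln(e/\beta)\big)\Big)=O\left(\frac{\ell/\beta+K\ln(e/\beta)}{\epsilon^2}\right).
$$

Since $K\le\ell/\beta$, this is the stated bound.

*The adaptive test.* Run the active probes one after another. Probe $i$ draws signs $S_1,S_2,\dots$ until the first time $\tau_i$ at which

$$
Y_r=\sum_{q\le r}\big(\gamma_j^2/2-\gamma_j\zeta S_q\big)
$$

is at least $h_i$. Accept if all active probes stop within a total of $3600\,\ell/(\beta\gamma^2)$ signs. Otherwise, stop and reject. In the analysis, we let the probes run without this cap.

For a true probe, Hoeffding's lemma shows that $e^{Y_r}$ is a nonnegative supermartingale. By the maximal inequality, the probe ever stops with probability at most $e^{-h_i}$. By (16) and (17), the test accepts under $\mathrm H_1$ with probability at most $e^{-4\ell}$.

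Under $\mathrm H_0$, the process $\exp(-Y_r/2+r\gamma_j^2/8)$ is a supermartingale, and $Y_{r\wedge\tau_i}\le h_i+3/2$. Optional stopping and monotone convergence give

$$
\mathbb Ee^{\gamma_j^2\tau_i/8}\le e^{h_i/2+3/4}\le e^{2h_i}.
$$

By Jensen's inequality, $\mathbb Ee^{\gamma^2\tau_i/8}\le\exp(2\cdot4^{-j}h_i)$. Also,

$$
1-p_i+p_i\exp(2\cdot4^{-j}h_i)\le\exp(7\cdot4^{-j}b_i).
$$

This is clear when $p_i=1$. When $h_i=1$, it follows from $e^{2x}-1\le7x$ on $[0,1]$.

By (16), the total number $\tau$ of signs satisfies $\mathbb Ee^{\gamma^2\tau/8}\le e^{448\ell/\beta}$. It exceeds the cap with probability at most $e^{-2\ell/\beta}\le\delta$. $\square$

## Appendix F. Converse under Non-i.i.d. Sampling

**Proof of Theorem 4.** The null instance is $\mu\equiv1/2$. For $U\subseteq\mathcal G$, let $\mu^U$ equal $1/2+8\epsilon$ on $U$ and $1/2$ elsewhere. If $w(U)\le1/2$, every group in $U$ has gap at least $4\epsilon$. Taking $Q=U$, or a subset from Fact 1, shows that

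$$
\beta/4\le w(U)\le1/2\quad\Longrightarrow\quad F_\alpha(\mu^U)\ge\epsilon.\tag{18}
$$

For $b\ge\max_g w_g$, a *$b$-packing* is obtained by starting from singletons and merging two blocks whenever their combined weight is at most $b$. In the final partition, every block has weight at most $b$, and any two blocks have combined weight above $b$.

*Adaptive sampling.* Take a $b$-packing with $b=\min\{\beta,1/2\}$. At most one block has weight at most $b/2$. Hence there are at least $1/(2\beta)$ blocks of weight above $b/2$, and all of them satisfy (18).

If the test has budget $n$, one such block $U$ receives at most $2\beta n$ samples in expectation under the null. Write $\mathrm{kl}$ for the binary relative entropy, and $M_g$ for the number of samples from group $g$. The change-of-measure inequality [15, Lemma 1] states that, for every event $E$ determined by the run,

$$
\sum_g\mathbb E_\mu[M_g]\,\mathrm{kl}(\mu_g,\mu'_g)\ge\mathrm{kl}\big(\Pr\nolimits_\mu(E),\Pr\nolimits_{\mu'}(E)\big).
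$$

Apply it with $\mu'=\mu^U$ and $E$ the event of acceptance. Since $\mathrm{kl}(1/2,1/2+8\epsilon)=O(\epsilon^2)$, we get $C\beta n\epsilon^2\ge\mathrm{kl}(1-\delta,\delta)=\Omega(\ell)$. Thus $n_{\rm ad}=\Omega(\ell/(\beta\epsilon^2))$.

*Non-adaptive sampling.* Since $n_{\rm na}\ge n_{\rm ad}$, it remains to prove $n_{\rm na}=\Omega(K\ln(1/\beta)/\epsilon^2)$. If $K\le200\ell/\sqrt\beta$, then $K\ln(1/\beta)=O(\ell/\beta)$, and the adaptive bound suffices. Assume $K>200\ell/\sqrt\beta$.

A $\frac12$-packing has at most three blocks. So there is a set $I$ with $w(I)\le1/2$ and
$$
K_I:=\sum_{g\in I}\min\{1,u_g\}\ge K/3 .
$$
Form $U\subseteq I$ by including each group independently with probability
$$
\pi=16\ell/K_I\le\sqrt\beta/4 .
$$

The variable $X=\sum_{g\in U}\min\{1,u_g\}$ is a sum of independent $[0,1]$ variables and has mean $16\ell$. Hence
$$
\Pr(X<\ell)\le e^\ell\,\mathbb Ee^{-X}\le e^{\ell-8\ell}=\delta^7 .
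$$
When $X\ge\ell$, we have $w(U)\ge\beta$, and (18) applies.

Let $P_{\rm mix}$ be the law of the counts and outcomes under the random instance $\mu^U$, and let $P_0$ be their null law. The test accepts with probability at most $\delta+\delta^7$ under $P_{\rm mix}$, and at least $1-\delta$ under $P_0$. Therefore

$$
\mathrm{KL}(P_0\|P_{\rm mix})\ge\mathrm{kl}(1-\delta,\delta+\delta^7)=\Omega(\ell).\tag{19}
$$

The counts $(M_g)$ are independent of $U$ and have the same law in both experiments. Given the counts, both laws are products over groups.

Fix $g\in I$ and put $t=256\epsilon^2M_g$. Let $\Lambda$ be the likelihood ratio of its samples when the group is perturbed. Then $\mathbb E_0\Lambda=1$ and $\mathbb E_0\Lambda^2\le e^t$. Using $\Lambda\ge0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, the group contributes

$$
-\mathbb E_0\ln\big(1+\pi(\Lambda-1)\big)\le\min\{2\pi,\ \pi^2(e^t-1)\}\le\frac{2\pi t}{\ln(1/\pi)}
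$$

to the divergence. For $t\ge\ln(1/\pi)$, the last step uses the first entry of the minimum. For smaller $t$, it uses the second entry and the convexity of $e^t-1$.

Summing over groups and averaging over the counts gives

$$
\mathrm{KL}(P_0\|P_{\rm mix})\le\frac{512\,\pi\epsilon^2n}{\ln(1/\pi)}.
$$

With (19), we conclude that

$$
n=\Omega\left(\frac{\ell\ln(1/\pi)}{\pi\epsilon^2}\right)=\Omega\left(\frac{K\ln(1/\beta)}{\epsilon^2}\right).\qquad\square
$$
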